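\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\opt}{{\rm opt}}

\begin{document}

\title{The Quartet Tree Heuristic Is an Approximation Scheme
for Nondegenerate Low-Dimensional Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quartet tree heuristic of Cilibrasi and Vit\'anyi clusters objects
hierarchically by randomized hill climbing on a cost derived from their
distances. Whether it approaches the optimum in expected polynomial time was
left open. We prove that it does for metrics of bounded doubling dimension in
which the triangle inequality has, on average, a fixed positive slack. This
includes Euclidean samples from every bounded distribution in $\mathbb{R}^p$
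that is not supported on a line. For such data, every tree that cannot be
improved by $k$ subtree transfers has a score within a factor $1-\epsilon$ of
the optimum, where $k$ depends only on $\epsilon$, the dimension, and the slack.
The data need not be tree-like, and the initial tree is arbitrary. For rooted
trees and the dissimilarity version of Dasgupta's objective we prove the same
for all metrics of bounded doubling dimension, with no slack condition. For the
quartet score we show that $k$ must grow at least exponentially with the
dimension.

{\em Index Terms}---approximation scheme, doubling dimension, hierarchical
clustering, local search, quartet tree, randomized hill climbing.
\end{abstract}

\section{Introduction}
Most programs that search for a good tree start from some tree and keep moving
subtrees as long as this helps. They can get stuck, and it is rarely known how
much is lost when they do. We show that on a broad class of data a standard
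search of this kind loses arbitrarily little.

\subsection{Hierarchical Clustering by Hill Climbing}
In the method of Cilibrasi and Vit\'anyi \cite{CV11}, a tree pays
$d(u,v)+d(w,x)$ for every four objects that it arranges as $uv|wx$. Minimizing
the total is the Minimum Quartet Tree Cost (MQTC) problem for a distance matrix
$d$. Their heuristic applies a random number of random mutations to the current
tree and keeps the outcome if it is cheaper. It is meant for general data, for
which no true tree need exist.

They show that for arbitrary quartet costs there is no polynomial time
approximation scheme unless P=NP. Yet on natural data, with costs derived from
distances, they report consistently fast convergence to nearly optimal values.
They leave open whether the heuristic approximates in expected polynomial time,
and suggest that a proof would have to establish rapid mixing of a Markov chain
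\cite[Section IV-B]{CV11}.

\subsection{Related Work}
Other MQTC heuristics are compared experimentally in \cite{Co10}. In phylogeny,
tree rearrangement is known to succeed for certain other criteria when the data
are close to a true tree \cite{BGHM09,SV}. It can be exponentially slow on
mixtures of trees \cite{MV}.

For data without a true tree, much recent work concerns the objective of
Dasgupta \cite{Da16} and its maximization versions \cite{CKMM,MW17}. The closest
result to ours is by Jowhari \cite{Jo24}. He shows that a rooted tree which is
locally optimal under nearest neighbor interchanges is at least as good as a
random tree is on average. This gives ratio $1/3$ for the objective of
\cite{MW17} and, by complementing the weights, ratio $2/3$ for the dissimilarity
objective of \cite{CKMM}.

Approximation schemes of a different kind are known for complete sets of quartet
topologies \cite{JKL01}, for dense hierarchical clustering instances
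\cite{Va21}, and for the dissimilarity objective on every metric \cite{AV23}.
These are special purpose algorithms that guess the coarse structure of the
optimum. We do not improve their running times. Our subject is the quality of
the trees at which hill climbing stops. For flat clustering, local search is
known to be an approximation scheme for $k$-means in low dimension
\cite{CKM19,FRS19}. We know of no earlier theorem of that kind for hierarchical
clustering by subtree moves.

\subsection{Present Work}
Theorem~\ref{theo.main} answers the question of \cite{CV11} affirmatively for
metrics with bounded dimension and fixed positive slack
(Definition~\ref{def.data}), and needs no mixing estimate. The slack condition
holds for Euclidean data that are not close to a line relative to their
diameter. For any metric it can be enforced by adding copies of an outgroup, at
a small additive cost. Theorem~\ref{theo.rooted} gives ratio $1-\epsilon$ for
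the rooted dissimilarity objective under the dimension bound alone.
Theorem~\ref{theo.lower} shows that the dimension bound cannot be dropped from
Theorem~\ref{theo.main}.

The difficulty is that a bounded number of moves cannot repair a tree in which
distant objects are finely interleaved. We must show that a local optimum never
looks like that, although interleaving could build up slowly over many scales.
We prove two implications. If a subtree can be cut into few pieces of small
radius, then it is nearly optimal, and hence already separates the data
substantially near its top. If all subtrees do that, then each can be cut into
few pieces of small radius. The number of pieces delivered by the second
implication does not depend on the number assumed in the first. Hence an
induction from the leaves upward closes without loss.

\subsection{Origin of the Tools}
Cutting a tree into boundedly many parts goes back to \cite{JKL01}. The
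averaging in Lemma~\ref{lem.exchange} is a form of Zykov symmetrization. The
matching of average distances by least squares edge lengths is classical, see
\cite{BW98}. The nonnegativity in Lemma~\ref{lem.fit} has an analogue for
balanced minimum evolution \cite{DG04}. Setting outliers aside in
Section~\ref{sect.rooted} resembles the peeling of \cite{AV23}.

\section{Quartet Costs from Distances}
Let $N$ be a set of $n\geq4$ objects with a metric $d$ of diameter $\Delta>0$.
Distinct objects may be at distance zero. For any function $f$ of two arguments,
$f(A,B)$ denotes the {\em average} of $f$ over $A\times B$.

A tree has leaf set $N$ and internal nodes of degree three. It {\em embeds} the
topology $uv|wx$ if the paths $u$--$v$ and $w$--$x$ are disjoint. The cost of
this topology is $d(u,v)+d(w,x)$, and $C_T=C_T(d)$ is the total cost of the
topologies embedded in $T$. Let $m$ and $M$ be the sums, over all quartets, of
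the least and the greatest of the three costs. When $M>m$, the score of $T$ is
$S(T)=(M-C_T)/(M-m)$. The optimal values are $C_\opt$ and $S_\opt$. Labeling a
tree at random shows that $S_\opt\geq1/3$.

\begin{definition}\label{def.data}\rm
The metric has (doubling) {\em dimension at most} $D$ if every subset of diameter
at most $R$ is a union of $2^D$ sets of diameter at most $R/2$, for all $R>0$.
It has {\em slack} $\alpha\in(0,1]$ if
\[
|d(a,N)-d(b,N)|\leq(1-\alpha)\,d(a,b)\qquad\mbox{for all }a,b\in N .
\]
\end{definition}
With $\alpha=0$ the last condition would follow from the triangle inequality.

We use two identities. Put $\sigma(u,a,w)=d(u,a)+d(a,w)-d(u,w)\geq0$. The mean of
the three costs of the quartet $\{a,b,u,w\}$ exceeds the cost of $ab|uw$ by
\begin{equation}\label{eq.adv}
\tfrac13\bigl(\sigma(u,a,w)+\sigma(u,b,w)-2d(a,b)\bigr).
\end{equation}
An internal node splits $N$ into three {\em branches} $A,B,E$. Charge the term
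$f(a,b)$ of an embedded $ab|uw$ to the node where the paths between $a,b,u$ meet.
As in \cite[Section V]{CV11}, this gives for every symmetric $f$
\begin{equation}\label{eq.nodes}
C_T(f)=\sum_{\rm nodes}\ \sum_{{\rm branches}\ E}
\binom{|E|}{2}|A||B|\,f(A,B).
\end{equation}
Call $f$ {\em balanced} if for every edge it sums to zero over the pairs that
the edge separates. The three equations at a node then give $f(A,B)=0$ for any
two of its branches. By \eqref{eq.nodes}, a balanced $f$ has $C_T(f)=0$.

\section{The Monte Carlo Heuristic}
\subsection{Algorithm}
A {\em transfer} detaches a subtree and reattaches it on another edge. It is one
of the three types of simple mutation in the algorithm of
\cite[Section IV-A]{CV11}, which we call {\em the heuristic}. In each generation
the heuristic draws a length $j\geq1$ from a fixed distribution with full
support, applies $j$ random simple mutations, and accepts the result if the cost
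went down. We let it run without early termination. Only two of its properties
matter here. The cost never increases. For fixed $k$, each given sequence of at
most $k$ transfers is tried with probability $\Omega(n^{-2k})$ per generation.

\begin{definition}\rm
A tree is {\em $k$-stable} if no sequence of at most $k$ transfers turns it into
a tree of lower cost.
\end{definition}

\subsection{Performance}
\begin{theorem}\label{theo.main}
For all $D$ and $\alpha,\epsilon\in(0,1]$ there is a $k$ such that the following
holds for every metric with dimension at most $D$ and slack $\alpha$.

(i) Every $k$-stable tree $T$ satisfies $C_T\leq C_\opt+\epsilon\Delta n^4$ and,
if $M>m$, also $S(T)\geq(1-\epsilon)S_\opt$.

(ii) From every initial tree, the heuristic reaches a tree satisfying these
inequalities in an expected number of $O(n^{2k+6})$ generations. The implied
constant depends only on $D,\alpha,\epsilon$.
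\end{theorem}
The proof occupies Sections~\ref{sect.structure} and~\ref{sect.time}. We first
give two cases in which the hypotheses hold.

\begin{corollary}
Let $N$ consist of independent samples from a fixed distribution on
$\mathbb{R}^p$ whose support is bounded and not contained in a line, and let $d$
be Euclidean distance. Then almost surely, for all large $n$, the conclusions of
Theorem~\ref{theo.main} hold with $k$ depending only on $\epsilon$ and the
distribution.
\end{corollary}
\begin{IEEEproof}
The dimension is $O(p)$. Let $s^2$ be the least mean squared distance of $N$ to
a line. Move a point $x$ at unit speed along the segment from $a$ to $b$. If
$x-w$ makes angle $\theta$ with the line $ab$, then $\|x-w\|$ changes at rate
\[
|\cos\theta|\leq1-\tfrac12\sin^2\theta
\leq1-{\rm dist}(w,\mbox{line }ab)^2/(2\Delta^2).
\]
Averaging over $w\in N$ and integrating gives slack $s^2/(2\Delta^2)$. Now $s^2$
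is the trace of the sample covariance matrix minus its largest eigenvalue, so it
converges almost surely to a positive limit.
\end{IEEEproof}

\begin{corollary}
Let $d$ be any metric of dimension at most $D$, let $0<\epsilon\leq1/2$, and let
$n\geq1/\epsilon$. Add $\lceil\epsilon n\rceil$ objects at distance $0$ from one
another and $\Delta$ from $N$. The enlarged metric has dimension at most $D+1$
and slack $\epsilon/2$. Deleting the new objects from a tree provided by
Theorem~\ref{theo.main} leaves a tree on $N$ of cost at most
$C_\opt+22\epsilon\Delta n^4$.
\end{corollary}
\begin{IEEEproof}
The new objects form one additional set of diameter zero, which gives the
dimension bound. They are a fraction $\pi\in[\epsilon/2,1/2]$ of all objects.
The mean distances from $a,b\in N$ differ by at most $(1-\pi)d(a,b)$. They lie
in $[\pi\Delta,\Delta]$, while that from a new object is $(1-\pi)\Delta$. This
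gives slack $\pi$. Extending an optimal tree on $N$ adds at most
$2\Delta\cdot2\epsilon n(2n)^3/6$ to its cost, the theorem loses at most
$\epsilon\Delta(2n)^4$, and deleting leaves does not increase the cost.
\end{IEEEproof}

\section{Structure of Stable Trees}\label{sect.structure}
A {\em clade} is the leaf set $X$ on one side of an edge. It carries a rooted
binary tree, whose root $v_X$ is the {\em top} of $X$. Subclades and children of
$X$ refer to this rooted tree. A transfer {\em inside} $X$ moves a proper
subclade to an edge of this tree or to just above its top. A {\em rearrangement}
of $X$ replaces this tree by any rooted binary tree on $X$.

\subsection{Pieces}
A partition of a set of leaves is a partition into {\em pieces} if the minimal
subtrees connecting its parts are node disjoint. The {\em radius} of a piece $Z$
is the sum $\min_{c\in N}\sum_{a\in Z}d(a,c)$, which is at most $|Z|d(Z,Z)$. Let
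$\varphi_K(X)$ be the least total radius of a partition of $X$ into at most $K$
pieces.

\begin{lemma}\label{lem.exchange}
If no sequence of at most $2K$ transfers inside a clade $X$ lowers the cost of
$T$, then every rearrangement $T'$ of $X$ satisfies
\[
C_T\leq C_{T'}+n|X|^2\varphi_K(X).
\]
If $T$ is $2K$-stable, then this also holds for $X=N$ and every tree $T'$.
\end{lemma}
\begin{IEEEproof}
For $X=N$, root both trees on arbitrary edges. Fix an optimal partition. Let
$c(a)$ be the center of the piece of $a\in X$, let $c(a)=a$ outside $X$, and put
$\hat d(a,b)=d(c(a),c(b))$.

We first make each piece $Z$ a subclade of $T'$ without increasing the
$\hat d$-cost. Choose $z\in Z$ uniformly, delete the other leaves of $Z$, and
replace $z$ by a rooted tree on $Z$. Quartets avoiding $Z$ are unchanged. The
total cost of those with one leaf in $Z$ is unchanged in expectation. Those with
two or more leaves in $Z$ receive a cheapest topology, by the triangle
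inequality. So some $z$ works. Pieces treated earlier remain subclades. The
resulting $\hat d$-cost depends only on the tree connecting the pieces, and not
on the trees within them.

From $T$ we can reach this connecting tree in at most $2K$ transfers. Indeed, a
piece whose lowest common ancestor is deepest is a subclade. Move it above the
remaining pieces and repeat with those. After at most $K$ transfers all pieces
are subclades. Next take two pieces that are siblings in the target, move one
next to the other, regard them as one, and repeat. The tree $T''$ so reached has
$C_{T''}(\hat d)\leq C_{T'}(\hat d)$ and $C_T(d)\leq C_{T''}(d)$.

The trees $T'$ and $T''$ differ only on quartets with at least three leaves in
$X$. Each $a\in X$ is in at most $n|X|^2/2$ of these. So replacing $\hat d$ by
$d$ changes their total cost in either tree by at most $n|X|^2\varphi_K(X)/2$.
\end{IEEEproof}

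\subsection{Edge Lengths}
For the rest of this section fix a tree $T$, a clade $Y_0$ with $|Y_0|\leq n/2$,
and numbers $k\geq1$ and $\beta\geq0$ satisfying the following. The tolerance
$\beta$ is needed for the running time.
\begin{itemize}
\item[(H1)] No sequence of at most $k$ transfers inside $Y_0$ lowers the cost.
\item[(H2)] The dimension condition holds for subsets of $Y_0$ and all
$R\geq\beta$.
\item[(H3)] $|d(a,N)-d(b,N)|\leq(1-\alpha)d(a,b)+\beta$ for all $a,b\in Y_0$.
\end{itemize}
From now on a clade means a subclade of $Y_0$, possibly $Y_0$ itself.

\begin{lemma}\label{lem.fit}
There are real edge lengths on $T$, nonnegative below the top of $Y_0$, whose
path length function $t$ makes $\xi=d-t$ balanced.
\end{lemma}
\begin{IEEEproof}
Minimize $\sum_{a,b}\xi(a,b)^2$. The normal equations say that $\xi$ is balanced.
If a leaf $a$ meets branches $A,B$, then twice the length of its edge is
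$d(a,A)+d(a,B)-d(A,B)\geq0$.

Consider an internal edge below the top of $Y_0$, with $A,B$ at one end and
$E,F$ at the other. Let $s$ be the sum of $\xi$ over $A\times E$. By balance, the
sum over $B\times F$ is $s$, and those over $A\times F$ and $B\times E$ are $-s$.
Exchanging the names $A,B$ if necessary, assume $s\leq0$. Twice the length of the
edge is
\[
t(A,E)+t(B,F)-t(A,B)-t(E,F)\geq d(A,E)+d(B,F)-d(A,B)-d(E,F).
\]
The right side times $|A||B||E||F|$ is the change in cost when $AB|EF$ is
replaced by $AE|BF$. This is one transfer inside $Y_0$, so the change is
nonnegative.
\end{IEEEproof}

Let $a\wedge b$ denote the lowest common ancestor. For a clade $X$ define the
mean depth of a leaf and the mean depth at which two leaves part:
\[
e(X)=t(X,v_X),\qquad g(X)=|X|^{-2}\sum_{a,b\in X}t(v_X,a\wedge b).
\]
Since $\xi$ is balanced, $\xi(X,X)=0$. Hence, with $A,B$ the children of $X$,
\begin{equation}\label{eq.eg}
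d(X,X)=2e(X)-2g(X),\qquad e(X)\leq t(A,B)=d(A,B).
\end{equation}
Call $X$ {\em small} if $|X|\leq\alpha n/4$. Put $\omega=64\beta/\alpha$ and define
the {\em scale} of $X$ by
\[
\rho(X)=\begin{cases}e(X)+\omega|X|&\mbox{if $X$ is small,}\\
{\rm diam}(Y_0)+\omega|X|&\mbox{otherwise.}\end{cases}
\]
Since edge lengths are nonnegative, disjoint subclades $X_i$ of a clade $Y$
satisfy
\begin{equation}\label{eq.super}
\sum_i|X_i|\rho(X_i)\leq|Y|\rho(Y).
\end{equation}
For $a,b\in X$ let $q_X(a,b)=d(a,b)+d(a,N\setminus X)-d(b,N\setminus X)$. This is
the average of $\sigma(b,a,w)$ over $w\notin X$, so it is nonnegative. By (H3),
\[
d(b,N\setminus X)-d(a,N\setminus X)\leq
\frac{((1-\alpha)n+|X|)\,d(a,b)+n\beta}{n-|X|},
\]
and therefore
\begin{equation}\label{eq.q}
q_X(a,b)\geq\tfrac{\alpha}{2}\,d(a,b)-2\beta\qquad\mbox{if $X$ is small.}
\end{equation}

\subsection{Resolved Clades}
Put $\mu=2^{-1-D\lceil\log_2(256/\alpha)\rceil}$ and $\gamma=\alpha\mu^2/600$.

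\begin{definition}\rm
A clade $X$ is {\em resolved} if $g(X)\geq\gamma\,(e(X)-\omega|X|)$.
\end{definition}

\begin{lemma}\label{lem.resolved}
If $X$ is small and $\varphi_K(X)\leq\gamma|X|\rho(X)$ for some $K\leq k/2$, then
$X$ is resolved.
\end{lemma}
\begin{IEEEproof}
Suppose not. Write $x=|X|$ and $O=N\setminus X$. Then $e(X)>\omega x$, and we
rescale so that $e(X)=1$. Thus $g(X)<\gamma$, $\rho(X)\leq2$, and
$\beta\leq\alpha/64$. By \eqref{eq.eg}, $1\leq d(X,X)\leq2$. The terms with $a=b$
give $g(X)\geq1/x$, so $x>1/\gamma\geq2/\mu$. Let $\bar C$ be the expected cost of
$T$ after a uniformly random permutation of the labels in $X$.

{\em Step 1: $T$ is not much cheaper than $\bar C$.}
Let $\bar\xi$ be the average of $\xi$ over these permutations. It vanishes on
$X\times X$, and $\bar\xi(a,w)=\xi(X,w)$ for $a\in X$, $w\in O$. Its sum across an
edge cutting off $A\subset X$ is $|A||O|\xi(X,O)=0$. Across every other edge its
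sum is that of $\xi$. So $\bar\xi$ is balanced, and $\xi$ contributes to neither
$C_T$ nor $\bar C$.

We may therefore compute $\bar C-C_T$ using $t$. Only quartets with at least
three leaves in $X$ can change topology. A change costs twice the length of the
middle path of the quartet. This length is at most the sum of
$t(v_X,a\wedge b)$ over the pairs of its leaves in $X$. Each pair is in at most
$xn$ such quartets. Hence
\begin{equation}\label{eq.upper}
\bar C-C_T\leq nx^3g(X)<\gamma nx^3 .
\end{equation}

{\em Step 2: some rearrangement is much cheaper than $\bar C$.}
Some $z\in X$ has $d(z,X)\leq2$, so half of $X$ lies in a set of diameter at most
$8$. By (H2) there is $G\subseteq X$ of diameter at most $\alpha/32$ with
$|G|\geq\mu x\geq2$. Put $U=X\setminus G$. Every $a\in G$ has
$d(a,X)\geq d(X,X)/2\geq1/2$. So $U$ is nonempty, and by \eqref{eq.q},
\[
\sum_{u\in U}q_X(a,u)\geq
\frac{\alpha}{2}\Bigl(\frac12-\frac{\alpha}{32}\Bigr)x-2\beta x
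\geq\frac{\alpha x}{8}.
\]
Take a rooted tree with $|U|+1$ leaves and label it uniformly at random by $U$
and one extra symbol. Replace that symbol by a randomly labeled rooted tree on
$G$. This is a random rearrangement $T'$ of $X$.

A quartet with at least three leaves in $X$ has a uniformly random topology in
$T'$, just as in $\bar C$, unless exactly two of its leaves $a,b$ are in $G$. In
that case it has topology $ab|uw$, and there are at most $xn$ choices of
$\{u,w\}$. Sum \eqref{eq.adv} over these quartets, and discard the terms $\sigma$
in which $u,w$ are both in $U$. As $|O|\geq n/2$,
\[
\bar C-{\bf E}\,C_{T'}\geq\frac{|G|(|G|-1)}{3}
\Bigl(\frac n2\cdot\frac{\alpha x}{8}-xn\,\frac{\alpha}{32}\Bigr)
\geq\frac{\alpha\mu^2}{192}\,nx^3>3\gamma nx^3 .
\]
With \eqref{eq.upper} this gives $C_T-C_{T'}>2\gamma nx^3$ for some $T'$, contrary
to Lemma~\ref{lem.exchange}.
\end{IEEEproof}

\subsection{Cutting a Clade}
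We turn to the converse. The main obstacle is a long path carrying many tiny
subtrees. We show that either two of them can profitably be joined, or
consecutive ones are close together on average.

\begin{lemma}\label{lem.path}
For every $\eta\in(0,1)$ there is $\kappa>0$, depending only on $\eta,D,\alpha$,
with the following property. Let $Y$ be a clade all of whose small subclades are
resolved. Then $Y$ has a partition into at most $4/\kappa$ pieces, each declared
{\em open} or {\em closed}, such that the open pieces are subclades with at most
$|Y|/2$ leaves, and the closed pieces have total radius at most
$816\,\eta|Y|\rho(Y)/\alpha$.
\end{lemma}
\begin{IEEEproof}
Put $y=|Y|$. If $y=1$ or $\rho(Y)=0$, take $Y$ as one closed piece of radius
zero. Otherwise rescale so that $16\rho(Y)/\alpha=1$. Then $e(Y)\leq1/16$ and
$\omega y\leq1/16$. Put $\lambda=\gamma\eta^2$. We shall choose
$\kappa\leq\lambda/64$.

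{\em Step 1: the path.}
Starting at $Y$, pass to a largest child until at most $y/2$ leaves remain. This
gives clades $L_0\subset\cdots\subset L_\nu=Y$ with $y/4<|L_0|\leq y/2$. Let $v_i$
be the top of $L_i$, and for $i\geq1$ put
\[
P_i=L_i\setminus L_{i-1},\qquad R_i=N\setminus L_i,\qquad p_i=t(P_i,v_i).
\]
The branches at $v_i$ are $L_{i-1},P_i,R_i$. Also $|P_i|\leq y/2$ and
$|R_i|\geq n/2\geq y$.

We claim that $d(L_{i-1},P_i)\leq1$. If $Y$ is not small, this follows from the
definition of $\rho$. If $Y$ is small, then \eqref{eq.q} gives
\[
\tfrac\alpha2\,d(L_{i-1},P_i)-2\beta\leq q_{L_i}(L_{i-1},P_i)
=2t(L_{i-1},v_i)\leq8e(Y),
\]
which implies the claim. Consequently $p_i\leq1$ and $d(L_0,P_i)\leq4$. Since
$t(L_0,v_\nu)\leq4e(Y)$, we have $t(v_0,v_\nu)\leq1$ and $d(L_0,L_0)\leq1$. Choose
$z\in L_0$ with $d(z,L_0)\leq1$. For $i\neq j$ we obtain
\begin{equation}\label{eq.bounds}
d(z,P_i)\leq5,\qquad d(P_i,P_j)\leq10,\qquad|\xi(P_i,P_j)|\leq10,
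\end{equation}
the last because $0\leq t(P_i,P_j)\leq3$.

{\em Step 2: joining two subtrees.}
For $i<j$ put $u=|P_i|+\cdots+|P_j|$ and $\ell=t(v_i,v_j)$. We show that
\begin{equation}\label{eq.join}
|P_j|\bigl(p_i+p_j-d(P_i,P_j)\bigr)\leq1000\,u\,(\ell+u/y).
\end{equation}
Transfer $P=P_i$ so that it becomes the sibling of $P_j$. To compute the change
in cost, let $P$ pass $P_{i+1},\ldots,P_{j-1}$ one at a time and then join $P_j$.
With $L'_h=L_{h-1}\setminus P$, the change is
$\sum_{h=i+1}^{j}|L'_h||P||P_h||R_h|\,b_h$, where
\begin{align*}
b_h&=d(L'_h,P_h)+d(P,R_h)-d(L'_h,P)-d(P_h,R_h)\qquad(h<j),\\
b_j&=d(P,P_j)+d(L'_j,R_j)-d(L'_j,P)-d(P_j,R_j).
\end{align*}
Write $d=t+\xi$. The $t$-part of each $b_h$ is at most $2\ell$, since the middle
paths in $T$ of the quartets concerned lie between $v_i$ and $v_j$. For the
$\xi$-part let $\Xi(A,B)=|A||B|\xi(A,B)$. Balance at $v_i$ and $v_h$ gives
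\begin{gather*}
\Xi(P_h,R_h)=0,\qquad\Xi(L'_h,P_h)=-\Xi(P,P_h),\qquad
\Xi(L'_h,P)=\sum_{i<f<h}\Xi(P,P_f),\\
\Xi(L'_h,R_h)=-\Xi(P,R_h)=\sum_{i<f\leq h}\Xi(P,P_f).
\end{gather*}
By \eqref{eq.bounds}, $|L'_h|\geq y/4$, and $|R_h|\geq y$, each of the
corresponding five averages has absolute value at most $40u/y$. Hence
$b_h\leq2\ell+120u/y$ for $h<j$, and $b_j\leq2\ell+120u/y+\xi(P,P_j)$. Moreover
$\xi(P,P_j)\leq d(P_i,P_j)-p_i-p_j$. The total change is nonnegative by (H1), and
$ny/8\leq|L'_h||R_h|\leq ny$. This proves \eqref{eq.join}.

{\em Step 3: tiny subtrees are mostly shallow.}
Call $P_i$ {\em light} if $|P_i|<\kappa y$, and {\em deep} if $p_i\geq\eta^2$. We
may assume that a light subtree exists, so that $\beta\leq\omega\leq1/y<\kappa$.
A light $P_i$ is small, hence resolved, and \eqref{eq.eg} gives
\[
d(P_i,P_i)\leq2(1-\gamma)p_i+2\kappa .
\]
By Lemma~\ref{lem.pigeon} in the Appendix there is $r=r(\lambda,D)$ such that
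among any $r$ of the $P_i$, some two satisfy
$2d(P_i,P_j)\leq d(P_i,P_i)+d(P_j,P_j)+\lambda$. If these two are light and deep,
then
\[
p_i+p_j-d(P_i,P_j)\geq2\gamma\eta^2-2\kappa-\lambda/2\geq\lambda .
\]
Consider the light deep subtrees with size in $[s,2s)$. Going along the path,
split them into $b$ groups of $r$ and a remainder of fewer than $r$. By
\eqref{eq.join}, group $f$ contains a pair with
$s\lambda\leq1000\,u_f(\ell_f+u_f/y)$. These pairs span disjoint parts of the
path, so $\sum_fu_f\leq y$ and $\sum_f(\ell_f+u_f/y)\leq2$. Taking square roots
and using Cauchy--Schwarz gives $b\leq\sqrt{2000y/(s\lambda)}$. So these subtrees
contain at most $2sr(b+1)=O(\sqrt{sy})$ leaves, with a constant depending only on
$\lambda$ and $D$.

Summing over the powers of two $s\leq\kappa y$, all light deep subtrees together
contain $O(\sqrt\kappa\,y)$ leaves. Choose $\kappa$ so that this is at most
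$\eta^2y$. Since $p_i\leq1$,
\begin{equation}\label{eq.shallow}
\sum_{P_i\ {\rm light}}|P_i|\,p_i\leq2\eta^2y .
\end{equation}

{\em Step 4: forming the pieces.}
Let $O=N\setminus Y$. The average of $\sigma(l,a,w)$ over $l\in L_{i-1}$,
$a\in P_i$, $w\in R_i$ is $2p_i$. As $O$ is at least half of $R_i$, we get
$q_Y(P_i,L_{i-1})\leq4p_i$.

Going up the path, collect the light subtrees into blocks $B_1,\ldots,B_c$ of
between $\eta y$ and $2\eta y$ leaves, and a remainder block of fewer than
$\eta y$ leaves. If $P_i\subseteq B_{f+1}$ then $B_f\subseteq L_{i-1}$. Since
$q_Y\geq0$, \eqref{eq.shallow} yields
\[
(\eta y)^2\sum_{f<c}q_Y(B_{f+1},B_f)\leq
4y\sum_{P_i\ {\rm light}}|P_i|p_i\leq8\eta^2y^2 .
\]
The distances to $O$ in this sum telescope. If $c\geq2$, then
\[
\sum_{f<c}d(B_{f+1},B_f)\leq8+d(B_1,O)-d(B_c,O)\leq8+d(B_1,B_c)\leq18 .
\]
For $f<c$ give $B_f$ a center in $B_{f+1}$ whose mean distance to $B_f$ is at
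most $d(B_{f+1},B_f)$. Give $B_c$ and the remainder the center $z$. The total
distance to the centers is at most $18\cdot2\eta y+5\cdot3\eta y=51\eta y$, which
is the asserted bound in the original scale.

The open pieces are $L_0$ and the $P_i$ that are not light. There are at most
$1/\kappa$ of them. Split each block wherever an open piece interrupts it,
keeping the same center. The results are unions of consecutive $P_i$, and these
are the closed pieces. There are at most $1/\eta+1+1/\kappa\leq3/\kappa$ of them.
\end{IEEEproof}

\begin{lemma}\label{lem.cut}
For every $\delta>0$ there is $K(\delta)$, depending only on $\delta,D,\alpha$,
such that $\varphi_{K(\delta)}(Y)\leq\delta|Y|\rho(Y)$ for every clade $Y$ all of
whose small subclades are resolved.
\end{lemma}
\begin{IEEEproof}
Let $X$ be small and resolved, and let the $X_i$ be disjoint subclades of size at
most $\gamma|X|/2$. Put $\bar e=\sum_i|X_i|e(X_i)/|X|\leq e(X)$. If $a\in X_i$ and
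$b\in X\setminus X_i$, then $t(v_X,a\wedge b)\leq t(v_X,a)-t(v_{X_i},a)$. Thus
$g(X)\leq e(X)-(1-\gamma/2)\bar e$, and so
\[
\bar e\leq(1+\gamma/2)e(X)-g(X)\leq(1-\gamma/2)e(X)+\gamma\omega|X| .
\]
Adding the terms $\omega|X_i|\leq\gamma\omega|X|/2$ and using $\gamma\leq1/2$, we get
\begin{equation}\label{eq.contract}
\sum_i|X_i|\rho(X_i)\leq(1-\gamma/2)|X|\rho(X).
\end{equation}

Start with $Y$ as the only open piece, and in each round apply
Lemma~\ref{lem.path} to all open pieces. By \eqref{eq.super}, each round creates
closed pieces of total radius at most $816\,\eta|Y|\rho(Y)/\alpha$. Let
$i_0=\lceil\log_2(2/\gamma)\rceil$. After $i_0$ rounds all open pieces are small.
By \eqref{eq.contract}, every further $i_0$ rounds multiply the sum of
$|X|\rho(X)$ over the open pieces by at most $1-\gamma/2$. A small clade $X$ has
radius at most $2|X|\rho(X)$.

Choose $j$ with $2(1-\gamma/2)^j\leq\delta/2$, perform $J=(j+1)i_0$ rounds, and
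take $\eta$ with $816\,J\eta/\alpha\leq\delta/2$. The resulting partition has at
most $(4/\kappa)^J$ pieces and total radius at most $\delta|Y|\rho(Y)$.
\end{IEEEproof}

\subsection{The Induction}
\begin{theorem}\label{theo.structure}
If (H1)--(H3) hold with $k\geq4K(\gamma)$, then
$\varphi_{K(\delta)}(Y)\leq\delta|Y|\rho(Y)$ for every subclade $Y$ of $Y_0$ and
every $\delta>0$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem.cut} it suffices to show that every small clade $X$ is
resolved. We use induction on $|X|$. A single leaf is resolved. Otherwise
Lemma~\ref{lem.cut} applies to both children of $X$, and with \eqref{eq.super} it
gives $\varphi_{2K(\gamma)}(X)\leq\gamma|X|\rho(X)$. Now apply
Lemma~\ref{lem.resolved}.
\end{IEEEproof}

\section{Approximation and Running Time}\label{sect.time}
\begin{IEEEproof}[Proof of Theorem~\ref{theo.main}]
Rescale so that $\Delta=1$. Let $0<\eta\leq\epsilon$ and
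$\zeta=\alpha\eta/(256n^2)$. Take $\gamma$ and $K(\cdot)$ for dimension $2D$ and
slack $\alpha$, and let $k\geq\max\{4K(\gamma),6K(\eta/4)\}$. Suppose only that no
sequence of at most $k$ transfers lowers $C_T$ by more than $\zeta$.

Let $d_T(a,b)\leq n$ count the edges between $a$ and $b$ in $T$. Under $d_T$ every
topology embedded in $T$ is cheaper than its two alternatives by at least $2$.
Distinct trees differ on some quartet. Hence $T$ is $k$-stable for the metric
$d'=d+\zeta d_T$.

Since $0\leq d'-d\leq\zeta n$, the metric $d'$ satisfies (H3) with
$\beta=4\zeta n$. It satisfies (H2) with dimension $2D$, by halving twice with
respect to $d$. Here $\omega=\eta/n$, so all scales are at most $2$. Choose an
internal node of $T$ whose three branches have at most $n/2$ leaves each, and
apply Theorem~\ref{theo.structure} to each branch. For $d'$ this gives
$\varphi_{3K(\eta/4)}(N)\leq\eta n/2$. Applying Lemma~\ref{lem.exchange} and
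returning to $d$,
\[
C_T\leq C_\opt+\eta n^4/2+2\zeta n\binom n4\leq C_\opt+\eta n^4 .
\]
By Lemma~\ref{lem.range} in the Appendix, $M-m\geq c_0n^4$ for $n\geq n_0$, where
$c_0\in(0,1]$ and $n_0$ depend only on $D,\alpha$. Take $\eta=c_0\epsilon/3$. Then
$S(T)\geq S_\opt-\epsilon/3\geq(1-\epsilon)S_\opt$. This proves (i) for
$n\geq n_0$.

As long as the current tree violates one of the two inequalities, some sequence
of at most $k$ transfers gains more than $\zeta$. Each generation finds one with
probability $\Omega(n^{-2k})$. Costs lie in $[0,n^4]$ and never increase, so there
are at most $n^4/\zeta=O(n^6)$ such gains. This proves (ii) for $n\geq n_0$.

Finally, take also $k\geq n_0$. If $n<n_0$, then any two trees are at most $k$
transfers apart, by the sibling argument in Lemma~\ref{lem.exchange}. So every
$k$-stable tree is optimal, and the heuristic finds an optimal tree in $O(1)$
expected generations.
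\end{IEEEproof}

\section{Rooted Hierarchical Clustering}\label{sect.rooted}
For a rooted binary tree $T$ on $N$, let $n_T(a,b)$ be the number of leaves below
$a\wedge b$ for $a\neq b$, and put $n_T(a,a)=0$. The dissimilarity objective of
\cite{CKMM} is to maximize
\[
V_T=\sum_{\{a,b\}}d(a,b)\,n_T(a,b).
\]
A root acts as a very large outgroup, and this supplies the slack.

\begin{theorem}\label{theo.rooted}
For all $D$ and $\epsilon\in(0,1)$ there is a $k$ such that, for every metric of
dimension at most $D$, every rooted tree that cannot be improved by at most $k$
transfers has $V_T\geq(1-\epsilon)V_\opt$. From any initial tree, repeatedly
applying the best sequence of at most $k$ transfers achieves this bound in
$O(n^6/\epsilon)$ steps.
\end{theorem}
\begin{IEEEproof}
Rescale so that $\sum_{\{a,b\}}d(a,b)=1$. Then $V_T\leq n$, and a randomly labeled
tree shows that $V_\opt\geq2n/3$. Let $\eta=\epsilon/30$ and $\zeta=\eta/n^5$. For
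both assertions it suffices to prove the bound when every sequence of at most $k$
transfers gains less than $\zeta$.

Up to an additive constant, $-V_T$ is the sum over all triples of the distance of
the pair that $T$ joins first. Under the ultrametric $n_T$ this pair is the
closest in its triple, by a margin of at least $1$. So for $d'=d+\zeta n_T$, the
tree $T$ is strictly better than every other tree within $k$ transfers.

Let $X$ be the smallest clade with more than $(1-\eta)n$ leaves, where $N$ counts
as a clade. Let $A,B$ be its children, with $|A|\geq|B|$. If $E$ is the sibling of
$X$, then interchanging $E$ with $A$ or $B$ shows that $d'(A,B)\leq d'(X,E)$.
Repeating this upward, the mean distance between the two children of every
ancestor of $X$ is at least $d'(A,B)$. The top of $X$ and its ancestors together
separate at least $|A|(n-|A|)\geq\eta n^2/4$ pairs, and $d'$ sums to at most $2$.
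Therefore $d'(A,B)\leq8/(\eta n^2)$.

Attach above the root a subtree of $r$ new objects, at distance $0$ from one
another and ${\rm diam}(d')$ from $N$. As the rooted tree on $N$ varies, the
quartet cost changes by $-r$ times the change in $V(d')$, plus a term independent
of $r$. So for large $r$, the clade $Y_0=N$ is small and satisfies (H1)--(H3) with
dimension $2D$, $\alpha=1/2$, and $\beta=4\zeta n$. By \eqref{eq.eg},
$\rho(X)\leq d'(A,B)+512\zeta n^2$. Take $k\geq\max\{4K(\gamma),2K(\eta^2)\}$ and
apply Theorem~\ref{theo.structure} and Lemma~\ref{lem.exchange} to $X$, now with
$n+r$ objects. Dividing by $r$ and letting $r\to\infty$, every rearrangement $T'$
of $X$ satisfies
\[
V_{T'}(d')-V_T(d')\leq
\eta^2n^3\Bigl(\frac{8}{\eta n^2}+512\zeta n^2\Bigr)\leq16\eta n .
\]
Returning to $d$ costs at most $\zeta n^4\leq\eta n$.

Let $T'$ carry on $X$ the restriction of an optimal tree. For a pair meeting $X$,
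the value $n_{T'}$ is at most $\eta n$ below that in the optimal tree. The pairs
outside $X$ have total distance at most
$\eta n\sum_{a\notin X}d(a,X)\leq\eta n/|X|\leq2\eta$. Hence
$V_{T'}\geq V_\opt-3\eta n$. Altogether
$V_T\geq V_\opt-20\eta n\geq(1-\epsilon)V_\opt$.
\end{IEEEproof}

\section{Necessity of the Dimension Bound}
\begin{theorem}\label{theo.lower}
For every $k\geq1$ and even $n\geq8$ there is a metric with slack $1$ that has a
$k$-stable tree of score $1/3+O(k/n)$, while $S_\opt=1-O(k/n)$. Consequently, in
Theorem~\ref{theo.main}(i) with $\alpha=1$ and $\epsilon=1/2$ one needs
$k=\Omega(2^D)$.
\end{theorem}
\begin{IEEEproof}
Split $N$ into pairs of partners $a_i,a_i'$, with signs $\chi(a_i)=1$ and
$\chi(a_i')=-1$. Put $\theta=1/(2k)$. For $a\neq b$ let
$d(a,b)=3-\theta\chi(a)\chi(b)$, reduced by $1$ if $a,b$ are partners. These
distances lie in $[2,4]$, so $d$ is a metric. By symmetry it has slack $1$. Let
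$T_0$ be a tree in which all partners are siblings.

For a tree $T$, let $w(a,b)$ count the pairs $\{u,v\}$ with $ab|uv$ embedded. Put
$N_i=\binom{n-2}{2}-w(a_i,a_i')$. For $b\notin\{a_i,a_i'\}$ we have
$|w(a_i,b)-w(a_i',b)|\leq N_i$. Indeed, suppose that $a_ib|uv$ is embedded. If
$a_i'\notin\{u,v\}$, then either $a_i'b|uv$ is embedded or $\{u,v\}$ is counted by
$N_i$. If $u=a_i'$, then $\{b,v\}$ is counted by $N_i$. The other direction is
symmetric. It follows that
\[
W_{ij}=w(a_i,a_j)-w(a_i',a_j)-w(a_i,a_j')+w(a_i',a_j')
\]
satisfies $|W_{ij}|\leq2\min\{N_i,N_j\}$. A transfer separates at most two pairs
of sibling leaves. So if $T$ is within $k$ transfers of $T_0$, then at most $2k$
of the $N_i$ are nonzero, and
\[
C_T-C_{T_0}=(1-\theta)\sum_iN_i-\theta\sum_{i<j}W_{ij}
\geq\bigl(1-\theta-(2k-1)\theta\bigr)\sum_iN_i=0 .
\]

Only $O(n^3)$ quartets contain partners, and their costs are bounded. Any other
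quartet has three equal costs, unless it has two leaves of each sign. In that
case the topology separating the signs is cheaper than the others by $4\theta$.
There are $\Theta(n^4)$ such quartets. The tree $T_0$ embeds the cheap topology
for exactly one third of them, namely two of the six choices from any four pairs
of partners. A tree with an edge separating the signs embeds all the cheap
topologies. This gives the two scores. For the last assertion take $n=2^D$, so
that the dimension is at most $D$.
\end{IEEEproof}

\section{Conclusion}
On metrics with bounded dimension and fixed positive slack, the hill-climbing
heuristic of \cite{CV11} is a randomized polynomial time approximation scheme for
its own score. The reason is that a locally optimal tree has already sorted the
data into a bounded number of pieces of small radius, after which a bounded
number of transfers can rearrange it globally. For the rooted dissimilarity
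objective, bounded dimension alone suffices.

The value of $k$ given by our proof is very large, so the bounds do not predict
practical running times. We have not analyzed the termination conditions or the
Metropolis variant of \cite{CV11}, and we do not claim that compression distances
satisfy our hypotheses. It remains open whether the slack condition can be
removed from Theorem~\ref{theo.main} without adding an outgroup, and how $k$ must
depend on $\epsilon$.

\appendix
\subsection{Two Similar Sets Among Many}
\begin{lemma}\label{lem.pigeon}
For every $\lambda\in(0,1)$ and $D$ there is $r$ with the following property.
Assume (H2) with $\beta\leq\lambda/64$. Let $z\in Y_0$, and let
$P_1,\ldots,P_r\subseteq Y_0$ be nonempty sets with $d(z,P_i)\leq5$. Then for some
$i\neq j$,
\[
2d(P_i,P_j)-d(P_i,P_i)-d(P_j,P_j)\leq\lambda .
\]
\end{lemma}
\begin{IEEEproof}
Put $f(a,b)=\sigma(a,z,b)$, so that $0\leq f(a,b)\leq2\min\{d(z,a),d(z,b)\}$. The
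quantity to be bounded equals $f(P_i,P_i)+f(P_j,P_j)-2f(P_i,P_j)$.

Let $R=1600/\lambda$. By (H2), the points of $Y_0$ within distance $R$ of $z$ fall
into cells of diameter at most $\lambda/64$, whose number is bounded in terms of
$\lambda,D$. Map each cell to one of its points, and map all more distant points
to $z$. If both arguments are within $R$ of $z$, then $f$ changes by at most
$\lambda/16$. Otherwise $f$ becomes zero, and by Markov's inequality such pairs
contributed at most $2\cdot(5/R)\cdot10=\lambda/16$ to each average. So our
quantity changes by at most $\lambda/2$.

Each $P_i$ is mapped to a probability vector $\pi_i$ of bounded dimension. After
the mapping, our quantity is a quadratic form in $\pi_i-\pi_j$ with coefficients
in $[0,2R]$. It is thus at most $2R\|\pi_i-\pi_j\|_1^2$. For large enough $r$, the
pigeonhole principle gives a pair for which this is at most $\lambda/2$.
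\end{IEEEproof}

\subsection{The Range of the Cost}
\begin{lemma}\label{lem.range}
For all $D,\alpha$ there are $c_0\in(0,1]$ and $n_0$ such that every metric with
dimension at most $D$, slack $\alpha$, and $n\geq n_0$ has
$M-m\geq c_0\Delta n^4$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta=1$. From $d(a,b)\leq d(a,N)+d(b,N)\leq2d(a,N)+(1-\alpha)d(a,b)$, with
$b$ farthest from $a$, we get $d(a,N)\geq\alpha/4$. The average of
$\sigma(u,a,w)$ over $w$ is $d(u,a)+d(a,N)-d(u,N)\geq\alpha d(u,a)$. So its
average over $u,w\in N$ is at least $\alpha^2/4$.

By the dimension bound, some set $G$ of diameter at most $\alpha^2/32$ contains a
fraction of $N$ that is bounded below in terms of $D,\alpha$. Let $a\in G$ and
$n\geq32/\alpha^2$. The terms with $u$ or $w$ in $G$ contribute at most
$\alpha^2/16$ to the last average, and so do the terms with $u=w$. Hence
$\sigma(u,a,w)$ sums to at least $\alpha^2n^2/16$ over the two-element sets
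$\{u,w\}$ outside $G$. The greatest and least costs of a quartet differ by at
least \eqref{eq.adv}. Summing over the quartets with exactly two leaves in $G$,
\[
M-m\geq\binom{|G|}{2}\cdot\frac13
\Bigl(\frac{\alpha^2n^2}{8}-\frac{\alpha^2n^2}{32}\Bigr)
=\binom{|G|}{2}\frac{\alpha^2n^2}{32},
\]
which proves the lemma.
\end{IEEEproof}

\end{document}
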